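# Convergence Rates of Trust Region Algorithms at Singular Solutions of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the classical trust region algorithm, which solves $F(x)=0$ by reducing a norm of $F$, near a solution with a singular Jacobian. If $F$ is twice continuously differentiable, quadratic growth of the residual gives linear convergence in every norm. Our main results concern analytic $F$, linear models, radii that are enlarged only when active, and solutions where the second derivative of $F$ vanishes along no null direction of the Jacobian. For any corank, the error then decays either at least linearly or only polynomially. At an isolated solution, all convergent runs are at least linear if and only if the growth is at least quadratic. For corank one and multiplicity $q\ge3$ we find the polynomial rate exactly, and it depends on the norm. The error is of order $k^{-3/(2(q-2))}$ for the 2-norm. For square systems in general position, it is of order $k^{-1/(q-2)}$ for the 1-norm and the $\infty$-norm. If $q\ge4$ and one more generic condition holds, every convergent run has the polynomial rate unless its distinct iterates converge superlinearly.

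**Key words:** nonlinear equations, trust region, singular solution, rate of convergence.

## 1. Introduction

Let $F$ be a smooth map from $\Re^n$ to $\Re^m$ with Jacobian $J$. A trust region algorithm solves

$$F(x)=0 \tag{1.1}$$

by reducing the penalty function $P(x)=h(F(x))$, where $h$ is a norm. Its trial steps minimize $h(F(x_k)+J(x_k)d)+\frac12d^TB_kd$ over a ball, most often with $B_k=0$. The 2-norm was used by Moré (1978), the 1-norm by Duff, Nocedal and Reid (1987), the $\infty$-norm by Madsen (1975), and arbitrary norms by El Hallabi and Tapia (1993).

Yuan (1994) placed these methods in one framework, and proved global convergence and quadratic convergence to a first order strict minimum. He observed that the local theory does not cover singular solutions $x^*$ of (1.1). His example $u+v^2=u-v^2=0$ converges only linearly, and its solution is a second order strict minimum:

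$$|F(x)|\ge c|x-x^*|^2\quad\text{for some } c>0 \text{ and all } x \text{ near } x^*. \tag{1.2}$$

Here $|\cdot|$ is the Euclidean norm. Three questions arise. Is convergence to a singular solution always at least linear? Does the norm affect the rate? Can $B_k$ improve it?

The system

$$u-v^2=0,\qquad (2+v)(u-v^2)+v^4=0 \tag{1.3}$$

illustrates our answers. Newton's method converges linearly to the origin from all nearby points with $|u-v^2|\le|v|^3$. Now start the trust region algorithm anywhere near the origin, with $B_k=0$ and a radius that is enlarged only when active. Unless it lands exactly on the solution, its error is of exact order $k^{-3/4}$ if $h$ is the 2-norm, and $k^{-1/2}$ if $h$ is the 1-norm or the $\infty$-norm.

Newton's method at singular solutions has been studied by Reddien (1978), Griewank and Osborne (1983) and Griewank (1985), among others. Under a 2-regularity condition, linear convergence extends to perturbed Newton methods (Izmailov, Kurennoy and Solodov (2018)) and survives a line search (Fischer, Izmailov and Solodov (2021)). For corank one, that condition means multiplicity two. Levenberg-Marquardt methods with suitable damping converge quadratically under a Lipschitz error bound (Yamashita and Fukushima (2001), Fan and Yuan (2005)), which fails at isolated singular solutions. Fast convergence to such solutions is obtained by special methods, such as those of Leykin, Verschelde and Zhao (2006) and Karapetyants, Kolmogorov and Zapata (2026).

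Łojasiewicz inequalities and error bounds give convergence and upper estimates for many descent methods; see Absil, Mahony and Andrews (2005), Attouch and Bolte (2009), Drusvyatskiy and Lewis (2018) and Ahookhosh et al. (2019). The lower bounds of Yudin and Gasnikov (2026) for Gauss-Newton methods use worst case systems whose dimension grows with the number of iterations. Slow progress in curved valleys is familiar in practice (Transtrum, Machta and Sethna (2011)), and Yuan (1984) showed that an active trust region can make the convergence only linear. We know of no earlier matching upper and lower rates for trust region runs at a fixed singular solution, nor of a result in which the exponent depends on the norm.

Section 2 states the algorithm. Section 3 gives upper bounds for all norms and bounded $B_k$, including linear convergence under (1.2). These follow the pattern of the Łojasiewicz analyses just cited.

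Sections 4 and 5 contain the main results. They assume that $F$ is analytic and that $x^*$ is *curved*, by which we mean

$$F''(x^*)[z,z]\neq0\quad\text{whenever } J(x^*)z=0,\ z\ne0. \tag{1.4}$$

Except in Theorem 5.4, they also assume that $B_k=0$ and that the radius is enlarged only when active. In Section 4 we prove, for any corank, that a run converging to $x^*$ is either at least linear or has its error between two negative powers of $k$. At an isolated solution, the second case occurs if and only if (1.2) fails.

In Section 5 we find the exact power for corank one, in terms of the order of contact between a sphere of $h$ and the range of the Jacobian. We show that if steps must give a sufficient decrease, then no bounded $B_k$ and no choice of radii can improve this power for runs with $\liminf|F(x_k)|/|x_k-x^*|^2=0$. Finally, at a generic solution of corank one and multiplicity at least four, the only alternative to the slow rate is superlinear convergence of the distinct iterates.

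## 2. The Trust Region Algorithm

Throughout, $F$ is twice continuously differentiable, $h$ is any norm in $\Re^m$, and $\|\cdot\|$ is any norm in $\Re^n$. After rescaling we may assume $|d|\le\|d\|\le N|d|$. We write $F_k$, $J_k$, $P_k$ for values at $x_k$. The following is the algorithm of Yuan (1994).

**Algorithm 2.1**

*Step 1.* Choose $x_1$, $\Delta_1>0$, and constants $0<c_3<c_4<1<c_1$ and $0\le c_0\le c_2<1$ with $c_2>0$. Set $k=1$.

*Step 2.* Choose a symmetric $B_k$, and let $s_k$ be any global solution of

$$\min\ \phi_k(d)=h(F_k+J_kd)+\tfrac12d^TB_kd\quad\text{s. t.}\quad\|d\|\le\Delta_k. \tag{2.1}$$

Put $Pred_k=\phi_k(0)-\phi_k(s_k)$. Stop if $F_k=0$ or $Pred_k=0$.

*Step 3.* Put $Ared_k=P_k-P(x_k+s_k)$ and $r_k=Ared_k/Pred_k$. Set $x_{k+1}=x_k+s_k$ if $r_k\ge c_0$, and $x_{k+1}=x_k$ otherwise.

*Step 4.* Choose

$$\Delta_{k+1}\in\begin{cases}[c_3\|s_k\|,\ c_4\Delta_k]&\text{if } r_k<c_2,\\ [\Delta_k,\ c_1\Delta_k]&\text{otherwise.}\end{cases} \tag{2.2}$$

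Increase $k$ by one and go to Step 2.

A *run* is an infinite sequence generated with any admissible choices and with bounded $\{B_k\}$. Iteration $k$ is *accepted* if $r_k\ge c_0$. It *succeeds* if $r_k\ge c_2$ and *fails* otherwise. In every run, $P_k$ is positive and nonincreasing.

The letters $c$, $C$ denote positive constants that may change from line to line and may depend on the run, but not on $k$. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for large $k$. Linear convergence means R-linear or faster convergence. For bounded $x_k$ and $s_k$, Taylor's theorem gives

$$|Pred_k-Ared_k|\le C\|s_k\|^2. \tag{2.3}$$

Fix $\epsilon\in(0,1)$ so small that $|y|\le\epsilon|y'|$ implies $h(y)\le h(y')/2$. We measure the difficulty of a point by the length of its shortest inexact Newton step,

$$\tau(x)=\inf\{|d|:\ |F(x)+J(x)d|\le\epsilon|F(x)|\},\qquad\tau_k=\tau(x_k). \tag{2.4}$$

**Lemma 2.2** *If $0<\tau_k<\infty$, then*

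$$Pred_k\ge\tfrac12\lambda P_k-C\lambda^2\tau_k^2\quad\text{for }0\le\lambda\le\min\{1,\Delta_k/(N\tau_k)\}. \tag{2.5}$$

*If also $B_k=0$, then*

$$Pred_k\ge\tfrac12P_k\min\{1,\Delta_k/(N\tau_k)\}, \tag{2.6}$$

*and $Pred_k\ge P_k/2$ whenever $\|s_k\|<\Delta_k$.*

**Proof** Let $d$ attain (2.4). Then $\lambda d$ is feasible, and $h(F_k+\lambda J_kd)\le(1-\lambda/2)P_k$ by convexity. This gives (2.5) and (2.6). If $B_k=0$, an interior solution minimizes the convex function $\phi_k$ over all of $\Re^n$. □

In particular, the algorithm does not stop at a point where $F\ne0$ and $\tau<\infty$. All our upper bounds come from the next lemma.

**Lemma 2.3** *Let $\theta>0$ and $\kappa\ge0$. Suppose that a bounded run satisfies, for large $k$,*

$$Pred_k\ge cP_k^{1+\kappa}\min\{1,\Delta_k/P_k^\theta\}, \tag{2.7}$$

$$\|s_k\|\ge cP_k^\theta\quad\text{if iteration $k$ fails.} \tag{2.8}$$

*Then $\Delta_k\ge cP_k^\theta$. Moreover $P_k\to0$ linearly if $\kappa=0$, and $P_k=O(k^{-1/\kappa})$ if $\kappa>0$. If $1+\kappa=2\theta$, then (2.8) follows from (2.7).*

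**Proof** The radius decreases only at failures, and then $\Delta_{k+1}\ge c_3\|s_k\|$. Since $P_k$ is nonincreasing, (2.8) gives $\Delta_k\ge cP_k^\theta$. Hence every success with large $k$ satisfies

$$P_{k+1}\le P_k-cP_k^{1+\kappa}. \tag{2.9}$$

Choose $\vartheta\in(0,1)$ with $c_1^\vartheta c_4^{1-\vartheta}<1$. If at most $\vartheta k$ of the first $k$ iterations succeed, then $cP_{k+1}^\theta\le\Delta_{k+1}\le\Delta_1(c_1^\vartheta c_4^{1-\vartheta})^k$. Otherwise (2.9) has been applied at least $\vartheta k-C$ times. Each application raises $P^{-\kappa}$, or $-\ln P$ if $\kappa=0$, by at least a positive constant. The stated rate holds in both cases.

Finally, let $1+\kappa=2\theta$. At a failure with $\|s_k\|\le P_k^\theta$, (2.7) and (2.3) give $cP_k^\theta\|s_k\|\le(1-c_2)Pred_k\le C\|s_k\|^2$. This proves (2.8). □

**Corollary 2.4** *Suppose that a bounded run satisfies $\tau_k=O(P_k^{1/a})$ with $a\ge2$. Then $P_k\to0$ linearly if $a=2$, and $P_k=O(k^{-a/(a-2)})$ if $a>2$.*

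**Proof** Put $\theta=1-1/a$. In (2.5) take $\lambda=cP_k^{-1/a}\min\{\Delta_k,P_k^\theta\}$ with $c$ small. This choice is admissible and gives $Pred_k\ge\lambda P_k/4$, which is (2.7) with $1+\kappa=2\theta$. □

## 3. Upper Bounds

From now on $x^*=0$, $F(0)=0$ and $e_k=|x_k|$.

We use standard facts about globally subanalytic sets and maps, called *definable* for short (van den Dries and Miller (1996)). The restriction of an analytic map to a closed ball is definable, and first order formulas preserve definability. Moreover:

- (D1) A definable surjection has a definable right inverse. A point in the closure of a definable set is the limit of a definable curve in that set.
- (D2) A definable function of $t>0$ is given by a convergent Puiseux series for small $t$.
- (D3) Over small $e>0$, a bounded definable set in the $(e,t)$ plane is a finite union of graphs of definable functions of $e$ and open bands between such graphs.
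- (D4) Given finitely many definable functions on such a set, each fibre $e=\text{const}$ splits into points and intervals on which they are $C^1$ and monotone in $t$. The number of pieces is bounded independently of $e$.

The first two parts of the next lemma are analogues for $\tau$ of the Bochnak-Łojasiewicz and Łojasiewicz gradient inequalities. The third is modelled on the characteristic exponents of Kurdyka, Mostowski and Parusiński (2000). Using $\tau$ instead of a gradient lets us treat arbitrary norms.

**Lemma 3.1** *Let $F$ be analytic and not identically zero near $0$, and let $\epsilon\in(0,1)$ in (2.4). There is $\bar a\ge2$ such that the following hold near $0$.*

*(i) $\tau(x)\le2|x|$.*

*(ii) $\tau(x)\le CP(x)^{1/\bar a}$.*

*(iii) For each $\delta>0$ there are $\Gamma>1$ and a finite set $\mathcal A\subset[1,\bar a]$ of rationals such that every sufficiently small $x$ in*

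$$W=\{x\ne0:\ \tau(x)\ge\delta|x|\}$$

*satisfies $\Gamma^{-1}\le P(x)/|x|^a\le\Gamma$ for some $a\in\mathcal A$.*

**Proof** We may replace $P$ by $|F|$. Note that $\tau=0$ exactly where $F=0$. Let $\xi(t)$ be a $C^1$ curve with $|F(\xi(t))|=t>0$, and put $V(t)=F(\xi(t))/t$. Differentiation gives $F(\xi)-tJ(\xi)\xi'=-t^2V'$. Therefore

$$t|V'(t)|\le\epsilon\quad\Longrightarrow\quad\tau(\xi(t))\le t|\xi'(t)|. \tag{3.1}$$

If $\xi$ is bounded and definable, (D2) shows that $t\xi'$ and $tV'$ are $O(t^\beta)$ as $t\to0$, for some $\beta>0$.

Suppose (i) is false. Then (D1) gives a definable curve tending to $0$ on which $\tau(x)>2|x|$. We can parametrize it by $t=|F|$. Its leading exponent $\beta$ is at most $1$, because $|F(x)|\le C|x|$. Thus $t|\xi'|=(\beta+o(1))|\xi|$, which contradicts (3.1).

For (ii), take a closed ball on which (i) holds. For small $t>0$, choose $\xi(t)$ definably in the level set $|F|=t$ of this ball, so that $\tau(\xi(t))$ is at least half the supremum of $\tau$ on that set. By (3.1) the supremum is $O(t^\beta)$. Take $\bar a=\max\{2,1/\beta\}$.

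For (iii), restrict $W$ to the ball and let $Y=\{(|x|,|F(x)|):x\in W\}$. By (D1) there is a definable map $\xi:Y\to W$ with $|\xi(e,t)|=e$ and $|F(\xi(e,t))|=t$. The coordinates of $\xi/e$ and of $V$ lie in $[-1,1]$. So (D4) gives, on every fibre $Y_e$,

$$\int_{Y_e}\left(\frac{|\partial_t\xi|}{e}+|\partial_tV|\right)dt\le C,$$

with $C$ independent of $e$. By (3.1) and the definition of $W$, the integrand is at least $\min\{\delta,\epsilon\}/t$. Hence $\int_{Y_e}dt/t\le C$.

It follows that each band $t_1(e)<t<t_2(e)$ in (D3) has $t_1>0$ and $t_2/t_1\le C$. By (D2), on each graph or band we have $t\asymp e^a$ for a rational $a$. Here $a\ge1$ because $|F(x)|\le C|x|$, and $a\le\bar a$ by (ii). □

**Theorem 3.2** *Let $q\ge2$ be an integer. Suppose that $F$ is $C^q$ and $|F(x)|\ge c|x|^q$ near $0$. Then every run converging to $0$ converges linearly if $q=2$, and satisfies $e_k=O(k^{-1/(q-2)})$ if $q>2$.*

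**Proof** Let $T$ be the Taylor polynomial of $F$ of degree $q$. Then $F=T+o(|x|^q)$ and $J=T'+o(|x|^{q-1})$. Apply Lemma 3.1(i) to $T$ with $\epsilon/2$ in place of $\epsilon$. We obtain $d$ with $|d|\le2|x|$ and

$$|F+Jd|\le\tfrac12\epsilon|T|+o(|x|^q)\le\epsilon|F|$$

for small $x$. Thus $\tau_k\le2e_k\le CP_k^{1/q}$, and Corollary 2.4 applies. □

## 4. Fast and Slow Runs

In this section the corank is arbitrary and the solution need not be isolated.

**Assumption 4.1** *$F$ is analytic near the curved solution $0$; $B_k=0$ for all $k$; and $\Delta_{k+1}\le\Delta_k$ whenever $\|s_k\|<\Delta_k$.*

The condition on the radius is the one in the quadratic convergence theorem of Yuan (1994). We first show that curvature limits the length of accepted steps.

**Lemma 4.2** *If $0$ is curved, there is $K>0$ such that $\|s\|\le K\sqrt{P(x)}$ for all sufficiently small $x$ and $s$ with*

$$h(F(x)+J(x)s)\le P(x),\qquad P(x+s)\le P(x).$$

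**Proof** Otherwise there are such pairs with $x\to0$, $0\ne s\to0$ and $P(x)=o(|s|^2)$. Then both $J(x)s$ and $F(x+s)-F(x)-J(x)s$ are $o(|s|^2)$. A limit point $z$ of $s/|s|$ satisfies $J(0)z=0$ and $F''(0)[z,z]=0$, contrary to (1.4). □

Call an iteration *full* if it succeeds and $\|s_k\|=\Delta_k$. We subtract from $e_k$ an allowance for the distance that the other iterations can cover:

$$\rho_k=e_k-\frac{\Delta_k}{1-c_4}-\frac{4K}{c_2}\sqrt{P_k}. \tag{4.1}$$

Next we fix some constants, none of which depends on the run. Put

$$\Lambda=1+\frac{c_1-1}{1-c_4},\qquad\delta=\frac{c_2}{8N\Lambda(\bar a+1)},$$

and take $W$, $\mathcal A$, $\Gamma$ from Lemma 3.1. Choose $\eta>0$ with

$$\eta^2<\frac1\Gamma,\qquad K\eta\le\min\left\{2N\delta,\frac1{2\Lambda}\right\},\qquad\left(\frac{2c_1K}{1-c_4}+\frac{4K}{c_2}\right)\eta\le1. \tag{4.2}$$

Choose $\bar e\in(0,1)$ so that Lemmas 3.1 and 4.2 apply for $|x|,|s|\le\bar e$, and so that $\Gamma\bar e^{\,a-2}\le\eta^2/16$ for every $a\in\mathcal A$ with $a>2$. We say that the index $k$ is *trapped* if

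$$\sqrt{P_k}\le\eta\rho_k\quad\text{and}\quad\Delta_k\le2c_1K\eta\rho_k. \tag{4.3}$$

By (4.2), a trapped index satisfies

$$0<\Delta_k\le\rho_k\le e_k\le2\rho_k. \tag{4.4}$$

**Lemma 4.3** *Under Assumption 4.1, let $k$ be trapped, with $e_k\le\bar e$ and $F_k\ne0$.*

*(i) If iteration $k$ is not full, then $\rho_{k+1}\ge\rho_k$. If it is full, then $\Delta_k\le K\sqrt{P_k}$ and $\rho_{k+1}\ge\rho_k-\Lambda\Delta_k\ge\rho_k/2$.*

*(ii) Let $0<a\le\bar a+1$. In passing from $k$ to $k+1$, the quotient $P_k/\rho_k^a$ grows at most by the factor $2^a$. It does not grow if $x_k\notin W$.*

*(iii) The index $k+1$ is trapped.*

**Proof** (i) By (4.4), Lemma 4.2 applies to $s_k$ if it is accepted. At a failure, $e_k$ falls by at most $\Delta_k$, while $\Delta_k/(1-c_4)$ falls by at least $\Delta_k$.

At a success with $\|s_k\|<\Delta_k$, the radius is unchanged, and $P_{k+1}\le(1-c_2/2)P_k$ by Lemma 2.2. Hence

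$$\frac{4K}{c_2}\left(\sqrt{P_k}-\sqrt{P_{k+1}}\right)\ge K\sqrt{P_k}\ge|s_k|.$$

In both cases $\rho_{k+1}\ge\rho_k$. At a full iteration $\Delta_k\le K\sqrt{P_k}\le K\eta\rho_k$, and the claim follows from (2.2) and (4.2).

(ii) In view of (i), we need only consider a full iteration with $x_k\notin W$. Then $\tau_k<2\delta\rho_k$ and $\Delta_k\le2N\delta\rho_k$. So (2.6) gives

$$\frac{Ared_k}{P_k}\ge\frac{c_2\Delta_k}{4N\delta\rho_k}=2(\bar a+1)\frac{\Lambda\Delta_k}{\rho_k}.$$

Thus $P_{k+1}\le P_k\exp(-2a\Lambda\Delta_k/\rho_k)$. Since $\Lambda\Delta_k/\rho_k\le1/2$, part (i) gives $\rho_{k+1}\ge\rho_k\exp(-2\Lambda\Delta_k/\rho_k)$. This proves (ii).

(iii) If the iteration is not full, neither $P_k$ nor $\Delta_k$ increases, and (i) suffices. If it is full, then $\Delta_{k+1}\le c_1K\eta\rho_k\le2c_1K\eta\rho_{k+1}$. When $x_k\notin W$, the first inequality of (4.3) is preserved by (ii) with $a=2$.

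When $x_k\in W$, its exponent in Lemma 3.1(iii) exceeds $2$, because $P_k\le\eta^2e_k^2<\Gamma^{-1}e_k^2$. The choice of $\bar e$ then gives $P_{k+1}\le P_k\le\eta^2e_k^2/16\le\eta^2\rho_{k+1}^2$. □

**Theorem 4.4** *Under Assumption 4.1, every run converging to $0$ is of exactly one of two types.*

*Fast: $P_k$ and $e_k$ tend to zero linearly, and $\Delta_k\ge c\sqrt{P_k}$.*

*Slow: all large indices are trapped, and for some $a>2$ in the finite set $\mathcal A$,*

$$P_k\asymp e_k^a,\qquad ck^{-2/(a-2)}\le e_k\le Ck^{-1/(a-2)}. \tag{4.5}$$

**Proof** Accepted steps tend to zero, so Lemma 4.2 gives

$$|x_{k+1}-x_k|\le K\sqrt{P_k}\quad\text{for large }k. \tag{4.6}$$

Suppose first that only finitely many indices are trapped. Then $\max\{\sqrt{P_k},\Delta_k\}\ge ce_k$, by (4.1) and (4.3). Since $\tau_k\le2e_k$, inequality (2.6) gives $Pred_k\ge cP_k\min\{1,\Delta_k/\sqrt{P_k}\}$. Lemma 2.3 applies with $\theta=1/2$ and $\kappa=0$. Summing (4.6) shows that $e_k$ also tends to zero linearly, so the run is fast.

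Otherwise all large indices are trapped, by Lemma 4.3. We claim that $x_k\in W$ infinitely often. At a full iteration $j$, both $\tau_j$ and $\Delta_j$ are $O(P_j^{1/\bar a})$. Hence (2.6) gives $P_j-P_{j+1}\ge cP_j^{1-1/\bar a}\Delta_j$, and by concavity

$$\Delta_j\le C\left(P_j^{1/\bar a}-P_{j+1}^{1/\bar a}\right).$$

Sum this over the full iterations $j\ge k$. Since $\rho_j\to0$, Lemma 4.3(i) yields $\rho_k\le CP_k^{1/\bar a}$. Thus $P_k/\rho_k^{\bar a+1}\to\infty$, and the claim follows from Lemma 4.3(ii).

Consequently there is $a\in\mathcal A$ such that $v_k=P_k/\rho_k^a$ lies in $I=[\Gamma^{-1},2^a\Gamma]$ infinitely often, and $a>2$ as in the proof of Lemma 4.3(iii). Along iterates in $W$ that have a different exponent, $v_k$ tends to $0$ or to $\infty$.

Fix $\mu>0$ such that $[2^{-a}\mu,\mu]$ does not meet $I$. For large $k$, $v_k\in[2^{-a}\mu,\mu]$ then implies $x_k\notin W$. By Lemma 4.3(ii),

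$$v_k\le\mu\quad\Longrightarrow\quad v_{k+1}\le\mu\qquad\text{for large }k.$$

Taking $\mu$ large shows that $v_k$ is bounded. Taking $\mu=1/(2\Gamma)$ shows that $v_k>\mu$ for all large $k$, since otherwise $v_k$ would never return to $I$. Hence $P_k\asymp e_k^a$.

Now $\tau_k\le2e_k\le CP_k^{1/a}$, so Corollary 2.4 gives the upper bound in (4.5). By (4.6), $e_{k+1}\ge e_k-Ce_k^{a/2}$. Therefore $e_{k+1}^{1-a/2}\le e_k^{1-a/2}+C$ for large $k$, which gives the lower bound. □

We can now prove the converse of Theorem 3.2 for $q=2$.

**Theorem 4.5** *Let Assumption 4.1 hold, and let $0$ be an isolated solution. All runs converging to $0$ converge linearly if and only if (1.2) holds. If (1.2) fails, there is an open set of pairs $(x_1,\Delta_1)$, with $(0,0)$ in its closure, from which every admissible choice of steps and radii gives a slow run converging to $0$.*

**Proof** Sufficiency is Theorem 3.2. Suppose that (1.2) fails, and reduce $\bar e$ so that $0$ is the only solution with $|x|\le\bar e$. Consider the pairs for which (4.3) holds strictly at $k=1$ and

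$$e_1<\bar e/2,\qquad P_1<\min\{P(x):\bar e/2\le|x|\le\bar e\}.$$

They form an open set. It accumulates at $(0,0)$ because $\liminf_{x\to0}P(x)/|x|^2=0$.

Suppose that $k$ is trapped and $e_k<\bar e/2$. Then $e_k>0$ by (4.4), so the algorithm does not stop, and $k+1$ is trapped. Also $e_{k+1}\le2e_k<\bar e$, and $P_{k+1}\le P_1$ forces $e_{k+1}<\bar e/2$. By induction we obtain a bounded run in which every index is trapped. Lemma 3.1(ii) and Corollary 2.4 give $P_k\to0$. Hence $x_k\to0$, and the proof of Theorem 4.4 shows that the run is slow. □

Condition (1.4) cannot be omitted. For the scalar equation $x^3=0$ with $B_k=0$, the ratio $r_k$ tends to $1$ as $|s_k|/|x_k|\to0$. So Lemma 2.3 applies with $\theta=1/3$ and $\kappa=0$, and all runs converge linearly.

## 5. Exact Rates for Corank One

### 5.1. The Valley and the Norm

Let $F$ be analytic near the isolated solution $0$, and let $J(0)$ have rank $n-1$. Let $z$ be a null vector with $|z|=1$, let $Z=z^\perp$, and let $R$ be the range of $J(0)$. The implicit function theorem gives an analytic curve $\gamma(t)\in tz+Z$, with $\gamma(0)=0$ and $\gamma'(0)=z$, along which $F$ is orthogonal to $R$. We call this curve the *valley*. Since the solution is isolated,

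$$F(\gamma(t))=t^qb(t),\qquad b(0)\ne0,\quad b(t)\perp R, \tag{5.1}$$

with $b$ analytic. We call the integer $q$ the *multiplicity*. It is the usual multiplicity when $m=n$.

Note that $\gamma''(t)\in Z$. If $q\ge3$, then

$$F''(0)[z,z]=-J(0)\gamma''(0), \tag{5.2}$$

so the solution is curved exactly when $\gamma''(0)\ne0$.

**Assumption 5.1** *$F$ is analytic near $0$, which is an isolated curved solution with $\operatorname{rank}J(0)=n-1$ and multiplicity $q\ge3$.*

Let $A(t)$ be the restriction of $J(\gamma(t))$ to $Z$. It is injective for small $t$, and we denote its range by $R(t)$. Write points and steps as

$$x=\gamma(t)+w,\qquad d=\sigma\gamma'(t)+\omega,\qquad w,\omega\in Z.$$

Taylor's theorem gives

$$F(x)=t^qb(t)+A(t)w+O(|w|^2), \tag{5.3}$$

$$J(x)d=\sigma\left[(t^qb)'+A'(t)w+O(|w|^2)\right]+A(t)\omega+O(|w||\omega|). \tag{5.4}$$

Therefore

$$P(x)\asymp|w|+|t|^q\ge c|x|^q,\qquad F(x)-J(x)w=O(|x|^q+P(x)^2). \tag{5.5}$$

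Using the step $-w$ in (2.4), we find a constant $M$ such that, near $0$,

$$P(x)\ge M|x|^q\quad\Longrightarrow\quad\tau(x)\le CP(x). \tag{5.6}$$

Let $\nu(t)$ minimize $h$ on $b(t)+R(t)$. We say that $h$ has *contact order* $p\ge1$ if, uniformly for small $t$,

$$h(\nu(t)+y)-h(\nu(t))\asymp|y|^p\qquad(y\in R(t),\ |y|\le1). \tag{5.7}$$

By convexity, (5.7) extends to any bounded range of $y$. By homogeneity, for real $\mu\ne0$,

$$h(\mu\nu+y)-|\mu|h(\nu)\asymp|\mu|^{1-p}|y|^p\qquad(y\in R(t),\ |y|\le C|\mu|). \tag{5.8}$$

*The 2-norm has contact order 2*, because then $\nu(t)\perp R(t)$ and $|\nu(t)|\asymp1$.

*A polyhedral norm in general position has contact order 1 when $m=n$.* Here general position means the following: if $g\ne0$ is orthogonal to $R$, then $g^Ty$ has a unique maximizer $y_0$ on the unit ball of $h$. For the 1-norm this says that the largest $|g_i|$ is unique. For the $\infty$-norm it says that no $g_i$ is zero.

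To verify (5.7), scale the normal $g(t)$ of $R(t)$ so that $g(t)^Ty_0=1$. The subdifferential $\partial h(y_0)$ is a facet of the dual ball, and $g(0)$ lies in its relative interior. For small $t$, this facet therefore contains a relative ball of fixed radius about $g(t)$. Since $R(t)$ is uniformly transversal to $y_0$, we get $h(y_0+y)\ge1+c|y|$ for $y\in R(t)$. Thus $\nu(t)$ is a multiple of $y_0$, and (5.7) holds with $p=1$.

### 5.2. The Rate of a Slow Run

Suppose that $h$ has contact order $p$, and put

$$L_k=F_k+J_ks_k,\qquad G_k=e_k^{q-1}\|s_k\|,\qquad Q_k=e_k^{q(1-p)}\|s_k\|^{2p}.$$

A step along the valley gains about $G_k$. The next lemma shows that it loses about $Q_k$ because the valley bends. The two quantities balance at the length $\ell_k$, where

$$\ell_k=e_k^{(pq-1)/(2p-1)},\qquad\frac{Q_k}{G_k}=\left(\frac{\|s_k\|}{\ell_k}\right)^{2p-1},\qquad e_k^{q-1}\le\ell_k\le e_k^{q/2} \tag{5.9}$$

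for $e_k\le1$. We shall use the identity

$$Pred_k-Ared_k=P(x_k+s_k)-h(L_k)-\tfrac12s_k^TB_ks_k. \tag{5.10}$$

**Lemma 5.2** *Let Assumption 5.1 hold and let $h$ have contact order $p$. Consider a run converging to $0$, with bounded $B_k$ and arbitrary positive radii, in which $P_k=O(e_k^q)$. Along any sequence of indices with $ce_k^{q-1}\le\|s_k\|\le Ce_k^{q/2}$,*

$$cQ_k-o(G_k)\le P(x_k+s_k)-h(L_k)\le CQ_k+o(G_k), \tag{5.11}$$

$$s_k^TB_ks_k\le CG_k. \tag{5.12}$$

**Proof** We drop the index $k$. By (5.5), $|w|=O(e^q)$ and $|t|\asymp e$. The bounds on $s$ show that $e^q=o(|s|)$ and $|s|=o(e)$, and that each of

$$e^q|s|,\qquad e^{2q-1},\qquad|s|^3,\qquad e^{q-2}|s|^2$$

is $o(G)$. Write $s=\sigma\gamma'(t)+\omega$. Since $\phi(s)\le\phi(0)$, we have $L=O(e^q)$, and so $Js=O(e^q)$. By (5.4), $|\omega|=O(e^q)$ and $|\sigma|\asymp|s|$.

Put $\mu(\tilde\sigma)=t^q+qt^{q-1}\tilde\sigma$. For any step $d=\tilde\sigma\gamma'+\tilde\omega$ with $|\tilde\sigma|\le|\sigma|$ and $|\tilde\omega|=O(e^q)$, equations (5.3) and (5.4) give

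$$F+Jd=\mu(\tilde\sigma)b(t)+A(t)(w+\tilde\omega)+o(G).$$

The vector $\nu-b$ is bounded and lies in $R(t)$. This has two consequences. First, with $\mu=\mu(\sigma)$,

$$L=\mu\nu+y+o(G),\qquad|\mu|\asymp e^q,\quad y\in R(t),\quad|y|=O(e^q).$$

Second, for each $\vartheta\in[0,1]$ we can take $\tilde\sigma=(1-\vartheta)\sigma$ and choose $\tilde\omega=O(e^q)$ so that the resulting step $d_\vartheta$ satisfies

$$F+Jd_\vartheta=\mu(\tilde\sigma)\nu+o(G),\qquad\|d_\vartheta-(1-\vartheta)s\|\le C_1e^q.$$

Here $C_1$ does not depend on $\vartheta$. The step $d_\vartheta$ is feasible whenever $\vartheta\ge C_1e^q/\|s\|$, and this lower limit tends to zero.

Take $\vartheta=C_1e^q/\|s\|$. Then $|d_\vartheta-s|=O(e^q)$, so both $\mu(\tilde\sigma)-\mu$ and $d_\vartheta^TBd_\vartheta-s^TBs$ are $o(G)$. The inequality $\phi(s)\le\phi(d_\vartheta)$ and (5.8) give

$$e^{q(1-p)}|y|^p=o(G),\qquad h(L)=|\mu|h(\nu)+o(G). \tag{5.13}$$

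Taking $\vartheta=1$ instead gives $\frac12s^TBs\le(|t|^q-|\mu|)h(\nu)+o(G)$. This proves (5.12).

Differentiating (5.1) twice, we find $F''(\gamma)[\gamma',\gamma']=-A(t)\gamma''(t)+O(e^{q-2})$. Hence

$$F(x+s)=L+\tfrac12\sigma^2F''(\gamma)[\gamma',\gamma']+O(e^q|s|+|s|^3)=\mu\nu+y^++o(G),$$

where $y^+=y-\frac12\sigma^2A(t)\gamma''(t)$ lies in $R(t)$ and is $O(e^q)$. By (5.8) and (5.13), $P(x+s)-h(L)$ is the sum of a term of exact order $e^{q(1-p)}|y^+|^p$ and a term $o(G)$.

Since $\gamma''(0)\ne0$, we have $|y^+-y|\asymp|s|^2$. Finally,

$$2^{1-p}|y^+-y|^p-|y|^p\le|y^+|^p\le2^{p-1}\left(|y^+-y|^p+|y|^p\right),$$

and (5.11) follows from (5.13). □

**Theorem 5.3** *Let Assumptions 4.1 and 5.1 hold, let $h$ have contact order $p$, and put $\alpha=2-1/p$. Then slow runs converging to $0$ arise from an open set of pairs $(x_1,\Delta_1)$, and every slow run converging to $0$ satisfies*

$$e_k\asymp k^{-\alpha/(q-2)},\qquad P_k\asymp k^{-\alpha q/(q-2)}. \tag{5.14}$$

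*In particular, $\alpha=3/2$ for the 2-norm, and $\alpha=1$ for polyhedral norms in general position when $m=n$.*

**Proof** Condition (1.2) fails by (5.1), so Theorem 4.5 gives the open set. Consider a slow run, with exponent $a$ in (4.5). By (5.5), $a\le q$. If $a<q$, then (5.6) and Corollary 2.4 would make $P_k$ converge linearly, contrary to (4.5). Hence $P_k\asymp e_k^q$. Note also that $\ell_k/e_k=e_k^{(q-2)/\alpha}$.

*Upper bound.* From (2.6) and $\tau_k\le2e_k$ we obtain

$$Pred_k\ge ce_k^{q-1}\min\{\Delta_k,\ell_k\}. \tag{5.15}$$

Consider a failure with $\|s_k\|\le\ell_k$. Then $Pred_k-Ared_k\ge(1-c_2)Pred_k\ge cG_k$. By (2.3), $\|s_k\|\ge ce_k^{q-1}$, so Lemma 5.2 applies and gives $cG_k\le CQ_k+o(G_k)$. By (5.9), every failure with large $k$ therefore has $\|s_k\|\ge c\ell_k$.

Together with (5.15), this verifies the hypotheses of Lemma 2.3 with

$$\theta=\frac{pq-1}{q(2p-1)},\qquad\kappa=\frac{q-2}{\alpha q}.$$

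The upper bounds in (5.14) follow.

*Lower bound.* Consider an accepted iteration with $r_k\ge c$ and $\ell_k\le\|s_k\|\le C\sqrt{P_k}$. Relations (5.10)–(5.12) give

$$cQ_k-CG_k\le Pred_k-Ared_k\le C(P_k-P_{k+1}).$$

By (5.9), either $\|s_k\|\le C\ell_k$ or $\|s_k\|^{2p}\le CP_k^{p-1}(P_k-P_{k+1})$. Thus every accepted iteration with large $k$, $r_k\ge c$ and $\|s_k\|\le C\sqrt{P_k}$ satisfies

$$\|s_k\|\le C\ell_k+C\left(P_k^p-P_{k+1}^p\right)^{1/(2p)}. \tag{5.16}$$

This applies to the full iterations. By Lemma 4.3(i), for all large $k$,

$$\rho_k\asymp e_k,\qquad\rho_{k+1}\ge\tfrac12\rho_k,\qquad\rho_k-\rho_{k+1}\le C\ell_k+C\left(P_k^p-P_{k+1}^p\right)^{1/(2p)}. \tag{5.17}$$

Given a large $l$, let $k<l$ be the last index with $\rho_k\ge2\rho_l$. Then $k\to\infty$ as $l\to\infty$, and $\rho_j\le4\rho_l$ for $k\le j<l$. Sum (5.17) over these $j$ and use Hölder's inequality:

$$ce_l\le\rho_k-\rho_l\le Cl\,\ell_l+Cl^{1-1/(2p)}P_k^{1/2}\le Cl\,\ell_l+Cl^{\alpha/2}e_l^{q/2}.$$

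With $X=l\,e_l^{(q-2)/\alpha}$, this reads $c\le X+X^{\alpha/2}$. So $X$ is bounded away from zero, which is the lower bound. □

For $F=(u-v^2,v^q)^T$, the space $R(t)$ is the first coordinate axis, and the $p$-norm has contact order $p$. Thus every $\alpha\in[1,2)$ occurs, and neither exponent in (4.5) can be improved in general.

The lower bound does not depend on the choice $B_k=0$ or on the rule (2.2), provided that steps must give a sufficient decrease.

**Theorem 5.4** *Let Assumption 5.1 hold, let $h$ have contact order $p$, and let $c_0>0$. Consider a run converging to $0$, with any bounded $B_k$ and with any positive radii in place of (2.2). If $\liminf P_k/e_k^2=0$, then $e_k\ge ck^{-(2-1/p)/(q-2)}$.*

**Proof** We first show that accepted steps satisfy $\|s_k\|\le C\sqrt{P_k}$. Otherwise $P=o(|s|^2)$ along a subsequence of accepted steps, where we drop the index. Since $s\to0$ and $P(x+s)\le P$, we have $L=-\frac12F''(0)[s,s]+o(|s|^2)$ and $Js=O(|s|^2)$. So the limit points of $s/|s|$ are $\pm z$, and by (5.2)

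$$L=\tfrac12|s|^2J(0)\gamma''(0)+o(|s|^2).$$

Put

$$d=(1-\vartheta)s-\tfrac12|s|^2\gamma''(0),\qquad\vartheta=\frac{|s|^2\|\gamma''(0)\|}{2\|s\|}.$$

Then $\|d\|\le\|s\|$, $F+Jd=o(|s|^2)$ and $d^TBd-s^TBs=O(|s|^3)$. Since $h(L)\ge c|s|^2$, this gives $\phi(d)<\phi(s)$, a contradiction.

Now consider an accepted iteration with large $k$ and $P_k\ge Me_k^q$. By (5.6), (2.5) and $c_0>0$,

$$P_k-P_{k+1}\ge c\min\{P_k,\Delta_k\}\ge c\sqrt{P_k}\,\|s_k\|.$$

Therefore, for large $k$,

$$|x_{k+1}-x_k|\le C\left(\sqrt{P_k}-\sqrt{P_{k+1}}\right)\quad\text{whenever }P_k\ge Me_k^q. \tag{5.18}$$

If this applied to all large $k$, we would have $e_k\le C\sqrt{P_k}$, contrary to the hypothesis. So $P_k<Me_k^q$ infinitely often.

Given a large $l$, let $k\le l$ be the last index with this property. The bound on accepted steps and (5.18) give $|x_l-x_k|\le C\sqrt{P_k}\le e_k/2$. Hence $P_l\le P_k\le2^qMe_l^q$, and so $P_l\asymp e_l^q$.

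The derivation of (5.16) used neither $B_k=0$ nor (2.2), and it now applies to every accepted iteration. Thus (5.17) holds with $e_k$ in place of $\rho_k$, and the proof ends as before. □

The condition $c_0>0$ is needed here. Take $F=(u-v^2,v^3)^T$, the 1-norm for $h$, the $\infty$-norm for the trust region, and $B_k=0$. For a small $v_0>0$, put

$$\Delta_k=v_k^{3/2},\qquad v_{k+1}=v_k-\Delta_k,\qquad u_{k+1}=v_{k+1}^2-\Delta_k^2.$$

For $k\ge1$ these steps solve (2.1), since they annul the first linearized residual and minimize the second. The values $P_{k+1}=v_k^3+v_{k+1}^3$ decrease, so all steps are accepted when $c_0=0$. The error is of order $k^{-2}$, whereas Theorem 5.4 allows at best $k^{-1}$. The distinction between $c_0=0$ and $c_0>0$, which Yuan (1994) stressed for global convergence, thus also affects the attainable local rate.

### 5.3. Multiplicity Four or More

For $q\ge4$, slow convergence is not confined to special starting points.

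**Theorem 5.5** *Let Assumptions 4.1 and 5.1 hold with $q\ge4$, and suppose that $F'''(0)[z,z,z]\notin R$. Then every run converging to $0$ is either slow, or satisfies $P_{k+2}\le P_k^{3/2}$ for all large accepted $k$. In the second case the distinct iterates converge R-superlinearly.*

**Proof** Differentiating (5.1) three times gives $F'''(0)[z,z,z]+3A'(0)\gamma''(0)\in R$. Hence

$$A'(0)\gamma''(0)\notin R. \tag{5.19}$$

Consider a fast run. For some $\vartheta<1$ we have $\sqrt{P_{k+j}}\le\min\{\sqrt{P_k},C\vartheta^j\}$. Summing (4.6) gives $e_k=O(\sqrt{P_k}\ln(1/P_k))$. With (5.5), this yields

$$e_k^3=o(P_k),\qquad e_k^4=O(P_k^{1.9}),\qquad|w_k|\asymp P_k. \tag{5.20}$$

The step $-w_k$ is feasible for large $k$, because $\Delta_k\ge c\sqrt{P_k}$. So (5.5) gives

$$h(L_k)\le h(F_k-J_kw_k)=O(P_k^{1.9}). \tag{5.21}$$

It suffices to treat the accepted iterations with $P_{k+1}>P_k^{3/2}$. Along these we have

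$$F_{k+1}=L_k+\tfrac12F''(0)[s_k,s_k]+o(|s_k|^2),$$

so (5.21) forces $|s_k|^2\ge cP_k^{3/2}$. Then $J_ks_k=O(P_k)=o(|s_k|)$, and the limit points of $s_k/|s_k|$ are $\pm z$. By (5.3) and (5.20), we also have $F_{k+1}=A(0)w_{k+1}+o(P_{k+1})$. Comparing the two expressions and using (5.2), we find

$$w_{k+1}=-\tfrac12|s_k|^2\left(\gamma''(0)+o(1)\right).$$

At $x_{k+1}$, relations (5.4) and (5.20) give

$$J_{k+1}d=\sigma\left[A'(0)w_{k+1}+o(|w_{k+1}|)\right]+[A(0)+o(1)]\omega.$$

By (5.19), $|J_{k+1}d|\ge c(|\sigma||w_{k+1}|+|\omega|)\ge cP_{k+1}|d|$ for all $d$. Apply this to $d=s_{k+1}+w_{k+1}$, for which $J_{k+1}d=O(P_{k+1}^{1.9})$ by (5.21). We obtain $|s_{k+1}|=O(P_{k+1}^{0.9})$, and hence

$$P(x_{k+1}+s_{k+1})=O(P_{k+1}^{1.8}).$$

Thus $r_{k+1}\to1$, the step is accepted, and $P_{k+2}\le P_k^{3/2}$ for large $k$. The last statement follows because $e_k\le CP_k^{1/q}$. □

We finish by proving the claims made about (1.3). There $z=(0,1)^T$, $q=4$, and $R$ has the normal $(2,-1)^T$. The solution is curved, and both the 1-norm and the $\infty$-norm are in general position. Put $y=u-v^2$, so that $P\asymp|y|+v^4$ near the origin. The Newton step $(d_u,d_v)$ and the new value of $y$ are

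$$d_v=-\frac{v^4}{y+4v^3},\qquad d_u=-y+2vd_v,\qquad y^+=-d_v^2. \tag{5.22}$$

Suppose that $|y|\le|v|^3$, with $v$ small and nonzero. One Newton step multiplies $v$ by a factor in $[2/3,4/5]$ and makes $|y|\asymp v^2$. The next changes $v$ by $O(v^2)$ and makes $y=O(v^4)$, which restores $|y|\le|v|^3$. So Newton's method converges linearly.

Now use Algorithm 2.1 under Assumption 4.1. The sublevel sets of $P$ shrink to the origin. By Lemma 3.1(ii) and Corollary 2.4, iterates started near the origin either reach it or form a run converging to it.

Suppose that such a run is fast. By (5.20), $|y_k+4v_k^3|\asymp P_k$, so $J_k$ is nonsingular and the Newton step is $O(P_k^{0.9})$. As $\Delta_k\ge c\sqrt{P_k}$, this step equals $s_k$ for large $k$. If $v_k=0$, it leads to the origin and the algorithm stops. Otherwise (5.22) and (5.20) give $v_{k+1}/v_k\to1$, which contradicts linear convergence. Hence every such run is slow, and Theorem 5.3 gives the rates $k^{-3/4}$ and $k^{-1/2}$.

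## 6. Discussion

Under Assumption 4.1, the second order strict minima are exactly the isolated solutions at which linear convergence is guaranteed. At the others, the iterates can enter a region where the residual is much smaller than the squared error, and then they never leave it. For corank one, the cost of each step's departure from the valley is set by the shape of the norm. This is why the 2-norm gives an exponent one and a half times that of a polyhedral norm in general position.

Several questions remain. For higher corank we have only the range (4.5), and we do not know whether the exponent $\alpha=3/2$ persists for the 2-norm. We have excluded the superlinear alternative of Theorem 5.5 for (1.3), but have not shown that it is exceptional in general. Our analysis assumes that (2.1) is solved exactly. Finally, Theorem 5.4 suggests that a remedy should change the steps or the acceptance test. Second order corrections (Fletcher (1982)) and nonmonotone tests are natural candidates.
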